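# The worst-case coverage of split-conformal prediction intervals for the individual treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conformal prediction interval for the individual treatment effect is the difference of two intervals, one per treatment group, and its guarantee comes from the union bound. We show that for split-conformal intervals based on absolute residuals or quantile regression this bound is never tight, however the potential outcomes depend on each other. With $n$ calibration patients per group and nominal error $\alpha$, the worst-case miscoverage is smaller by a term of exact order $\sqrt{\alpha/n}$. We determine its asymptotic constant to within 13%, and we find the worst case exactly when each group is calibrated by its largest score. We also examine the group-wise level $\sqrt{1-\alpha}$, which has been proposed for conditionally independent errors. For $\alpha\le 0.1$ it is valid without independence if $n\le 4/\alpha^3$, and it can fail under independence if $n\ge 20/\alpha^3$.

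## 1 Introduction

A randomized trial reveals only one of the two potential outcomes of each patient. Their difference, the individual treatment effect, therefore cannot be used to calibrate a prediction interval. Kivaranovic et al. (2020) get around this by computing a conformal interval at level $1-\alpha/2$ in each treatment group and subtracting one interval from the other. By the union bound, the result covers the effect for a new patient with probability at least $1-\alpha$. The same construction appears in Lei and Candès (2021) and has become the usual benchmark.

In simulations this interval is conservative. Shorter intervals have been derived from assumptions on the joint distribution of the potential outcomes, such as a bound on their correlation (Bodik et al., 2025) or conditional independence (Tao et al., 2026). Without such assumptions there seems to be no room for improvement. For two random variables with given marginals and a fixed threshold, the best possible tail bound for their sum is an optimized union bound (Makarov, 1982; Rüschendorf, 1982). Zhang and Richardson (2025) study the consequences for treatment effects.

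We ask whether there really is a distribution under which the conformal interval uses up its error budget. The answer is no. The two conformal thresholds are random and independent, and a single distribution cannot be least favorable for all their values. The simplest form of our result is the following. Let $(A,B)$ be any pair of real random variables. Let $A_1,\dots,A_m$ be copies of $A$ and $B_1,\dots,B_n$ copies of $B$, independent of each other and of $(A,B)$. Then

$$
\mathbb P\Big(A+B>\max_i A_i+\max_j B_j\Big)\le \frac1{m+1}+\frac1{n+1}-\frac1{m+n+1}, \tag{1}
$$

and this is best possible for all $m$ and $n$. The union bound gives the first two terms only.

The closest earlier result we know is due to Bellec and Fritz (2024, Theorem 1.5). They show that the supremum of $\mathbb P(2X_1<X_2+X_3)$ over i.i.d. variables is $2/3$. Up to a change of sign, this is (1) with $m=n=1$ and $A=B$. We use their cyclic argument, their geometrically spaced examples and their passage to a finite counting problem. The general case needs a new counting argument. To our knowledge, the union bound has so far been the only assumption-free guarantee for the conformal interval.

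Our results also bear on Theorem 2 of Kivaranovic et al. (2020), which states that the level $\sqrt{1-\alpha}$ in each group suffices when the errors are conditionally independent. Its proof applies Jensen's inequality to the function $(x,y)\mapsto xy$, which is not convex, and the statement is false in general. We show that its conclusion nevertheless holds for the split-conformal interval, without any independence assumption, up to a sample size of order $\alpha^{-3}$.

Section 2 contains the notation and the main results. Theorem 1 is the coverage bound, Theorem 2 shows that it is nearly sharp, and Theorem 3 treats the level $\sqrt{1-\alpha}$. Section 3 describes the nonconformity measures that are covered and how to shorten the interval. Section 4 gives a numerical comparison and Section 5 a discussion. All proofs are in the appendix.

## 2 Worst-case coverage for the individual treatment effect

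### 2.1 Notation and definitions

A patient has covariates $X\in\mathbb R^d$ and real potential outcomes $Y(1)$ and $Y(-1)$. The individual treatment effect is $\tau=Y(1)-Y(-1)$. When conditional means exist, we write $Y(t)=f(X,t)+e_{X,t}$ with regression function $f$ and errors $e_{X,t}$. Patients are i.i.d., treatments $t\in\{-1,1\}$ are assigned independently of the covariates and potential outcomes, and only the outcome under the assigned treatment is observed.

We use the split-conformal method (Lei et al., 2018). A training set yields functions $\hat l(x,t)$, $\hat u(x,t)$ and $\hat s(x)>0$, by any algorithm. They define the nonconformity score

$$
S(x,y,t)=\frac{\max\{\hat l(x,t)-y,\ y-\hat u(x,t)\}}{\hat s(x)}. \tag{2}
$$

A separate calibration set contains $n_t$ patients with treatment $t$. For $1\le k_t\le n_t$, let $\hat q_t$ be the $k_t$-th largest score among them. The interval for $Y(t)$ has endpoints $\hat l(X,t)-\hat s(X)\hat q_t$ and $\hat u(X,t)+\hat s(X)\hat q_t$. Subtracting endpoints gives

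$$
\Gamma(X)=\Big[\hat l(X,1)-\hat u(X,-1)-\hat s(X)(\hat q_1+\hat q_{-1}),\ \ \hat u(X,1)-\hat l(X,-1)+\hat s(X)(\hat q_1+\hat q_{-1})\Big].
$$

Calibration at level $1-\gamma$ in group $t$ means $k_t=\lfloor\gamma(n_t+1)\rfloor$. If this is zero in one of the groups, then $\Gamma(X)=\mathbb R$.

Unless stated otherwise, probabilities are conditional on the training set and on the treatments in the calibration set. They are taken over the calibration patients and an independent new patient.

**Definition 1.** The *worst-case miscoverage* $\omega=\omega(n_1,k_1,n_{-1},k_{-1})$ is the supremum of $\mathbb P(\tau\notin\Gamma(X))$ over all distributions of $(X,Y(1),Y(-1))$ and all functions $\hat l,\hat u,\hat s$.

The union bound says that $\omega\le k_1/(n_1+1)+k_{-1}/(n_{-1}+1)$.

Let $\varphi_t$ be the density of the $\mathrm{Beta}(k_t,n_t+1-k_t)$ distribution. For continuous scores, this is the law of the miscoverage in group $t$ given the calibration data (see Vovk, 2012). Its concentration function is

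$$
Q_t(x)=\sup_{u}\int_u^{u+x}\varphi_t(v)\,dv .
$$

### 2.2 Theoretical results

The first result holds for all group sizes and ranks.

**Theorem 1.** *We have*

$$
\omega\le\frac{k_1}{n_1+1}+\frac{k_{-1}}{n_{-1}+1}-\int_0^1\big(1-Q_1(x)\big)\big(1-Q_{-1}(x)\big)\,dx. \tag{3}
$$

*If $k_1=k_{-1}=1$, then equality holds, that is,*

$$
\omega=\frac1{n_1+1}+\frac1{n_{-1}+1}-\frac1{n_1+n_{-1}+1}. \tag{4}
$$

For equal group sizes, (4) is less than three quarters of the union bound. The integral in (3) measures how much the two thresholds fluctuate. The next result shows that it has the right order for all relevant ranks, and almost the right constant.

**Theorem 2.** *Let $n_1=n_{-1}=n$ and $k_1=k_{-1}=k\le (n+1)/2$. Define $\kappa$ by*

$$
\omega=\frac{2k}{n+1}-\kappa\sigma,\qquad \sigma^2=\frac{k(n+1-k)}{(n+1)^2(n+2)} .
$$

*Then $1/3\le\kappa\le1+\sqrt2$. If $k\to\infty$ with $k\le n/3$, then every limit point of $\kappa$ lies between $4(\sqrt2-1)/\sqrt\pi=0.934\ldots$ and $1.055$.*

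At level $1-\alpha/2$ in each group, $\sigma$ is of order $\sqrt{\alpha/n}$. At level $\sqrt{1-\alpha}$, the union bound exceeds $\alpha$ by about $\alpha^2/4$. The two quantities balance when $n$ is of order $\alpha^{-3}$.

**Theorem 3.** *Let $\alpha\le0.1$ and calibrate both groups at level $\sqrt{1-\alpha}$.*

*(a) If $n_1,n_{-1}\le4/\alpha^3$, then $\mathbb P(\tau\in\Gamma(X))\ge1-\alpha$ for every distribution and every score of the form (2).*

*(b) There are $\epsilon>0$ and a distribution with $e_{X,1}$ and $e_{X,-1}$ conditionally independent given $X$ such that, for the score $|y-f(x,t)|$,*

$$
\mathbb P(\tau\in\Gamma(X))\le1-\alpha-\epsilon\qquad\text{whenever } n_1,n_{-1}\ge20/\alpha^3 .
$$

Part (a) allows 4,000 calibration patients per group for $\alpha=0.1$ and 32,000 for $\alpha=0.05$. In particular, it proves the validity of the split-conformal method NN1 at all sample sizes simulated by Kivaranovic et al. (2020). In part (b), the distribution and $\epsilon$ do not depend on the group sizes. Hence the coverage also fails unconditionally in large trials with i.i.d. treatment assignment.

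## 3 Shorter prediction-interval procedures

### 3.1 Nonconformity measures

The form (2) includes the two most common scores.

**Example 1 (Absolute residuals).** If $\hat l=\hat u$ is an estimate of $f$ and $\hat s=1$, then $S$ is the absolute residual. A general $\hat s$ gives standardized residuals with a scale estimate shared by the two groups.

**Example 2 (Quantile regression).** If $\hat l$ and $\hat u$ estimate conditional quantiles and $\hat s=1$, then $S$ is the score of Romano et al. (2019), which Lei and Candès (2021) also use. It allows different heteroskedasticity in the two groups.

It is essential that $\hat s$ does not depend on the treatment.

**Example 3 (Separate scales).** Let $X$ be uniform on $\{-1,1\}$. Let $Y(t)$ be standard normal if $X=t$ and zero otherwise. Use the score $|y|/\hat s(x,t)$, where $\hat s(x,t)=1$ if $x=t$ and $\hat s(x,t)=\epsilon$ otherwise. The thresholds do not depend on $\epsilon$. On $\{X=t\}$ the difference of the two intervals misses $\tau$ if and only if $|Y(t)|>\hat q_t+\epsilon\hat q_{-t}$. As $\epsilon\to0$, the miscoverage tends to $\sum_t\int\min(u,1/2)\varphi_t(u)\,du$. At a fixed group-wise level above $1/2$, this equals the union bound up to an exponentially small term.

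### 3.2 Choice of the ranks

Any ranks for which the right-hand side of (3) is at most $\alpha$ give a prediction interval at level $1-\alpha$. Larger ranks give an interval contained in the original one, for every dataset. For $1<k_t<n_t$, inequality (3) implies the explicit bound

$$
\omega\le\frac{k_1}{n_1+1}+\frac{k_{-1}}{n_{-1}+1}-\min_{t}\frac1{3n_t}\sqrt{\frac{2\pi(k_t-1)(n_t-k_t)}{n_t-1}} . \tag{5}
$$

For fixed $\alpha\le1/2$ and large equal groups, Theorem 2 shows how far one can go. Starting from $k=\alpha n/2$, both ranks can be raised by $0.46\sqrt{k(1-k/n)}$, but not by $0.53\sqrt{k(1-k/n)}$.

## 4 Numerical comparison

The table shows how many calibration patients per group suffice for coverage $1-\alpha$ when both groups use their $k$-th largest score. The new values come from (4) for $k=1$, where they cannot be lowered, and from (5) otherwise.

| | $k=1$ | $k=2$ | $k=5$ | $k=10$ | $k=25$ |
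|---|---|---|---|---|---|
| $\alpha=0.1$, union bound | 19 | 39 | 99 | 199 | 499 |
| $\alpha=0.1$, new bound | 14 | 31 | 83 | 175 | 460 |
| $\alpha=0.05$, union bound | 39 | 79 | 199 | 399 | 999 |
| $\alpha=0.05$, new bound | 29 | 63 | 166 | 350 | 919 |

The reduction ranges from 26% at $k=1$ to 8% at $k=25$. With 29 to 38 calibration patients per group, the usual 95% interval is the whole real line, while (4) justifies a bounded one. Alternatively, one can keep the usual interval and report a better guarantee. With 99 patients per group, the nominal 90% interval has coverage at least 91.6% under every distribution.

## 5 Discussion

The union bound does not describe the worst case of the split-conformal interval for the individual treatment effect. The gain requires no assumption on the dependence between the potential outcomes. It comes from the sampling variability of the thresholds, so it is largest in small trials and vanishes as the trial grows. The guarantee remains an average over patients and calibration sets.

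Our answer is exact for $k_1=k_{-1}=1$. For larger ranks we have not found the exact value of $\omega$ or the limit of $\kappa$. We also do not claim that the interval is optimal among all procedures. The proof uses the independence of the two thresholds and therefore does not cover the full conformal method.

## Appendix A: Proofs of the results

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Throughout, $U$ and $V$ are independent with densities $\varphi_1$ and $\varphi_{-1}$, so that the union bound equals $\mathbb EU+\mathbb EV$.

### A.1 Proof of Theorem 1

We need three lemmas. The first is the counting inequality on which the upper bound rests. For $x,y\ge0$ set

$$
F(x,y)=\int_0^x\!\!\int_0^y\max(u,v)\,dv\,du .
$$

This function is homogeneous of degree three, and

$$
\partial_xF=xy+\tfrac12(y-x)_+^2,\qquad \partial_yF=xy+\tfrac12(y-x)_-^2,\qquad \partial_xF+\partial_yF=\tfrac12(x+y)^2. \tag{6}
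$$

**Lemma 1.** *Let $M,I,J$ be disjoint finite sets with at most $N$ elements in total. Let each element $l$ carry numbers $a_l,b_l\ge0$, with $b_l=0$ on $I$ and $a_l=0$ on $J$, and put $c_l=a_l+b_l$. Call $(l;i,j)$ a win for $l$ if*

$$
i\in M\cup I,\qquad j\in M\cup J,\qquad c_l>a_i+b_j .
$$

*Then the number of wins is at most $F(|M|+|I|,|M|+|J|)+O(N^2)$, with an absolute implied constant.*

*Proof.* A small perturbation destroys no win. We may therefore assume that the numbers $a_i$ $(i\in M\cup I)$ and $b_j$ $(j\in M\cup J)$ are positive and linearly independent over the rationals. Wins with a repeated index number $O(N^2)$ and are ignored.

The letters $o,o'$ denote elements of $M$, the letters $s,s'$ elements of $I$, and $r$ an element of $J$. The problem is invariant under the *mirror symmetry* that exchanges $a$ with $b$ and $I$ with $J$. We will use the following fact and its mirror image:

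$$
\text{if $(l;i,j)$ and $(i;l,j)$ are both wins, then } c_l>a_i,\ \ c_i>a_l\ \text{ and }\ b_l+b_i>2b_j. \tag{7}
$$

*Step 1: Reduction.* Give a three-element set the allowance $1$, $2$ or $4$ if it contains one, two or three elements of $M$, respectively. Its *excess* is the number of wins formed from its three elements minus its allowance. Let $E$ be the total excess of all three-element sets that meet $M$. By the last identity in (6), the allowances add up to

$$
\int_0^{|M|}\tfrac12(|I|+|J|+2v)^2\,dv+O(N^2)=F(|M|+|I|,|M|+|J|)-F(|I|,|J|)+O(N^2).
$$

For $\theta>0$ put

$$
I(\theta)=\#\{s:a_s<\theta\},\qquad J(\theta)=\#\{r:b_r<\theta\},\qquad \Delta(\theta)=J(\theta)-I(\theta).
$$

There are at most $\sum_{l\in I\cup J}I(c_l)J(c_l)$ wins within $I\cup J$. Adding the elements of $I\cup J$ in increasing order of $c_l$ and using the first two identities in (6), we find

$$
F(|I|,|J|)=\sum_{l\in I\cup J}I(c_l)J(c_l)+\Lambda+O(N^2),
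$$

where

$$
\Lambda=\tfrac12\sum_s\Delta(a_s)_+^2+\tfrac12\sum_r\Delta(b_r)_-^2 .
$$

It is thus enough to prove $E\le\Lambda+O(N^2)$.

*Step 2: The excess of one set.* For $o\in M$ define

$$
\begin{aligned}
L_o&=\{j\in M: b_j<b_o,\ c_j<a_o\},\\
H_o&=\{j\in M: b_j<b_o,\ a_j>c_o\},\\
Z_o&=L_o\cup H_o\cup\{r:b_r<\min(a_o,b_o)\}.
\end{aligned}
$$

For $\theta>0$ define

$$
\mathcal B(\theta)=\{o\in M:a_o<\theta<b_o\},\qquad \mathcal A(\theta)=\{j\in M:b_j<\theta<a_j\}.
$$

Let $R(\theta)$ be the set of $(o,j)\in\mathcal B(\theta)\times\mathcal A(\theta)$ with $a_j>c_o$, and $R'(\theta)$ the set of those with $b_o>c_j$. These two sets are disjoint and are mirror images of each other.

A three-element set receives one plus mark for each way in which it has one of the following forms:

- (P1) $\{o,s,j\}$ with $\max(a_o,b_o)<a_s<c_o$ and $j\in Z_o$;
- (P2) $\{o,s,r\}$ with $o\in\mathcal B(a_s)$ and $b_r<a_s$;
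- (P3) $\{o,s,j\}$ with $(o,j)\in R(a_s)$.

It receives one minus mark for each way in which it has one of the following forms, where the pairs in (N3) and (N4) are unordered:

- (N1) $\{o,s,s'\}$ with $\max(a_o,b_o)<a_s<c_o$ and $a_o<a_{s'}<a_s$;
- (N2) $\{o,s,s'\}$ with $o\in\mathcal B(a_s)$ and $a_{s'}<a_s$;
- (N3) $\{o,o',s\}$ with $o,o'\in\mathcal B(a_s)$;
- (N4) $\{o,j,j'\}$ with $j,j'\in Z_o$;
- (N5) $\{o,j,r\}$ with $j\in H_o$ and $a_o<b_r<b_j$.

We also give the mirror images of all these marks, denoted by primes. We claim that the excess of a set is at most its number of plus marks minus its number of minus marks. By symmetry there are four cases.

*(i) Three elements of $M$.* The six possible wins fall into two cyclic classes $(l;i,j),(i;j,l),(j;l,i)$. The three inequalities in a class add up to $0>0$, so there are at most four wins. Only (N4) and (N4′) can occur. Each occurs at most once, because its distinguished element has the largest $b$ or the largest $a$, respectively. Under (N4), fact (7) allows only one win for each choice of the last entry, hence at most three wins. The same bound holds under (N4′).

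Suppose both marks occur, with distinguished elements $o$ and $o'$. If $o\ne o'$, then $o'\in Z_o$ and $a_{o'}>a_o$ force $a_{o'}>c_o$. By symmetry $b_o>c_{o'}$, a contradiction. So $o=o'$, and the other two elements satisfy $c<\min(a_o,b_o)$. They have no wins, which leaves at most two.

*(ii) A set $\{o,j,s\}$ with $j\in M$.* The possible wins are $(s;o,j)$, $(o;s,j)$, $(s;j,o)$ and $(j;s,o)$. The possible minus marks are (N3), (N4′) and (N5′). Label the set so that $a_o>a_j$. These marks require, in turn,

$$
a_s>a_o,\qquad a_s<\min(a_o,b_o),\qquad b_o<a_s<a_j,
$$

so at most one occurs. Under each of them $s$ has no win, and the mirror image of (7) excludes one of the two other wins. The excess is then at most $-1$.

Four wins are impossible, since (7) would give $b_o>2b_j$ and $b_j>2b_o$. If there are three, relabel so that $(s;o,j)$ and $(o;s,j)$ are among them. Then

$$
a_o+b_j<a_s<c_o-b_j, \tag{8}
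$$

and $b_j<b_o$. If the third win is $(s;j,o)$, then $a_s>a_j+b_o$. With (8) this gives $c_j<a_o$, and (P1) applies. If the third win is $(j;s,o)$, then $c_j>a_s+b_o$. With (8) this gives $a_j>c_o$, and (P1) or (P3) applies, according as $a_s>b_o$ or $a_s<b_o$.

*(iii) A set $\{o,s,s'\}$ with $a_{s'}<a_s$.* The only possible win is $(s;s',o)$. The possible marks (N1), (N2) and (N4′) place $a_s$ in three disjoint intervals. Each implies $a_s<a_{s'}+b_o$, so that there is no win.

*(iv) A set $\{o,s,r\}$.* No minus mark occurs. The possible wins are $(o;s,r)$, $(s;o,r)$ and $(r;s,o)$, and the last two exclude each other. If there are two wins, we may assume by symmetry that (8) holds with $j=r$. If $a_s<b_o$, then (P2) applies. Otherwise $b_r<c_o-a_s<\min(a_o,b_o)$, and (P1) applies. This proves the claim.

*Step 3: Adding up the marks.* Put $z_o=|Z_o|$, $\beta(\theta)=|\mathcal B(\theta)|$ and

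$$
\begin{aligned}
x_o&=\#\{s:a_o<a_s<b_o\},\\
y_o&=\#\{s:\max(a_o,b_o)<a_s<c_o\},\\
w_o&=\#\{(j,r):j\in H_o,\ a_o<b_r<b_j\}.
\end{aligned}
$$

Up to $O(N^2)$, the signed number of unprimed marks is

$$
\sum_o\Big[y_o(z_o-x_o)-\tfrac12y_o^2-\tfrac12z_o^2-w_o\Big]+\sum_s\Big[\beta\Delta-\tfrac12\beta^2+|R|\Big](a_s). \tag{9}
$$

The first sum collects (P1), (N1), (N4) and (N5). The second collects (P2), (P3), (N2) and (N3).

Since $y(z-x)-y^2/2\le(z-x)_+^2/2$ for $y\ge0$, and $z^2/2-(z-x)_+^2/2=\int_0^z\min(v,x)\,dv$, the first bracket is at most $-K_o$, where

$$
K_o=w_o+\sum_{i=0}^{z_o-1}\min(i,x_o).
$$

For the second bracket, let $o\in\mathcal B(\theta)$ and $j\in\mathcal A(\theta)$. Let $\rho_o(\theta)$ count the elements of $\mathcal B(\theta)$ with $b>b_o$, and let $\rho'_j(\theta)$ count those of $\mathcal A(\theta)$ with $a>a_j$. Define

$$
g_{oj}(\theta)=\Delta(\theta)+\rho'_j(\theta)-\rho_o(\theta).
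$$

Let $G(\theta)$ be the number of pairs in $R(\theta)$ with $g_{oj}(\theta)>0$, and $G'(\theta)$ the number of pairs in $R'(\theta)$ with $g_{oj}(\theta)<0$. The mirror symmetry exchanges $G$ and $G'$.

Fix $\theta$. The numbers $\rho_o$ run through $0,\dots,\beta-1$, and the $\rho'_j$ are distinct non-negative integers. As $R$ and $R'$ are disjoint,

$$
|R|-G+G'\le\#\{(o,j):g_{oj}\le0\}\le\sum_{i=1}^{\beta}(i-\Delta)_+\le\tfrac12\beta(\beta+1)-\beta\Delta+\tfrac12\Delta_+^2 .
$$

So the second bracket in (9) is at most $\tfrac12\Delta_+^2+G-G'+N$. Adding the primed marks gives

$$
E\le\Lambda+D+D'+O(N^2),\qquad D=\sum_sG(a_s)-\sum_rG(b_r)-\sum_oK_o,
$$

where $D'$ is the mirror image of $D$. It remains to show that $D\le O(N^2)$.

*Step 4: Telescoping.* A pair $(o,j)$ belongs to $R(\theta)$ exactly when $j\in H_o$ and $\theta\in(\lambda,b_o)$, where $\lambda=\max(a_o,b_j)$. This requires $a_o<b_o$. For such a pair put

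$$
d_{oj}=\#\{s:\lambda<a_s<b_o,\ g_{oj}(a_s)>0\}-\#\{r:\lambda<b_r<b_o,\ g_{oj}(b_r)\ge0\}.
$$

For given $r$ and $o$, at most one $j$ has $g_{oj}(b_r)=0$. Hence

$$
\sum_sG(a_s)-\sum_rG(b_r)\le\sum_{o:\,a_o<b_o}\ \sum_{j\in H_o}d_{oj}+N^2. \tag{10}
$$

On $(\lambda,b_o)$, both $\rho_o$ and $\rho'_j$ are non-decreasing, and

$$
\rho'_j\le\nu_j:=\#\{j'\in H_o:a_{j'}>a_j\}.
$$

Follow $(g_{oj})_+$ as $\theta$ moves through this interval. It starts at a value of at most $J(\lambda)+\rho'_j(\lambda+)$. It falls by one at each $s$ counted in $d_{oj}$ and rises by one at each $r$ counted in $d_{oj}$. Every other rise is caused by a rise of $\rho'_j$. Its final value is non-negative, so $d_{oj}\le J(\lambda)+\nu_j$. Trivially also $d_{oj}\le x_o$. Therefore

$$
d_{oj}\le\min\big(J(a_o)+\nu_j,\ x_o\big)+\#\{r:a_o<b_r<b_j\}.
$$

Because $a_o<b_o$, the numbers $J(a_o)+\nu_j$, $j\in H_o$, are distinct elements of $\{0,\dots,z_o-1\}$. Thus $\sum_{j\in H_o}d_{oj}\le K_o$, and (10) gives $D\le N^2$. ∎

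The second lemma bounds the slack in the union bound, averaged over a rectangle of thresholds.

**Lemma 2.** *Let $a,b:(0,1)\to\mathbb R$ be non-increasing, and let $\xi,\eta$ be uniform on $(0,1)$ with any joint distribution. Put*

$$
\delta(u,v)=u+v-\mathbb P\big(a(\xi)+b(\eta)>a(u)+b(v)\big).
$$

*For every rectangle $\mathcal R=[u_0,u_0+x]\times[v_0,v_0+y]\subseteq[0,1]^2$,*

$$
\iint_{\mathcal R}\delta(u,v)\,dv\,du\ge\int_0^x\!\!\int_0^y\min(u,v)\,dv\,du .
$$

*Proof.* By continuity we may assume that $u_1=u_0+x$ and $v_1=v_0+y$ lie in $(0,1)$. Put

$$
h(u,v)=\mathbb P\big(\xi>u_0,\ \eta>v_0,\ a(\xi)+b(\eta)>a(u)+b(v)\big).
$$

Then $\delta(u,v)\ge(u-u_0)+(v-v_0)-h(u,v)$, so it suffices to show that $\iint_{\mathcal R}h\le F(x,y)$.

Draw $N$ independent copies $(\xi_l,\eta_l)$ of $(\xi,\eta)$. Let $P_1=\{l:u_0<\xi_l\le u_1\}$ and $P_2=\{l:v_0<\eta_l\le v_1\}$. Set $a_l=a(\xi_l)-a(u_1)$ on $P_1$ and $b_l=b(\eta_l)-b(v_1)$ on $P_2$, and set both to zero elsewhere. We apply Lemma 1 with $M=P_1\cap P_2$, $I=P_1\setminus P_2$ and $J=P_2\setminus P_1$.

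If $\xi_l>u_0$ and $\eta_l>v_0$, then $a_l+b_l\ge a(\xi_l)+b(\eta_l)-a(u_1)-b(v_1)$. If in addition $i\in P_1$, $j\in P_2$ and $a(\xi_l)+b(\eta_l)>a(\xi_i)+b(\eta_j)$, it follows that $l\in P_1\cup P_2$ and that $(l;i,j)$ is a win. For distinct $l,i,j$, these conditions have probability $\iint_{\mathcal R}h$. Hence

$$
N(N-1)(N-2)\iint_{\mathcal R}h\le\mathbb E\,F(|P_1|,|P_2|)+O(N^2).
$$

Divide by $N^3$ and use homogeneity, the law of large numbers and bounded convergence. ∎

The third lemma supplies all our lower bounds.

**Lemma 3.** *Let $x\in[0,1/2]$ and $L\in\mathbb N$. There is a distribution with $f=0$, depending only on $x$ and $L$, for which the score $|y|$ gives*

$$
\mathbb P(\tau\notin\Gamma(X))\ge2\,\mathbb E\min(U,V,x)+\mathbb E\Big[\big(\min\{\max(U,V),1-x\}-x\big)\mathbf 1_{\{\min(U,V)>x\}}\Big]-\frac3L .
$$

*For $x=1/2$, the errors can be taken conditionally independent given $X$.*

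*Proof.* Define the non-increasing function

$$
a(u)=\begin{cases}4^{L+2-\lceil Lu\rceil},&0<u\le x,\\ 2-4^{\lceil Lu\rceil-L},&x<u<1.\end{cases}
$$

It is at least $16$ in the first range and lies in $[1,2)$ in the second. Let $X$ be uniform on $(0,1)$. Put $\eta=X$ if $x<X<1-x$ and $\eta=1-X$ otherwise, so that $\eta$ is uniform too. With an independent fair sign $\varepsilon$, let $Y(1)=\varepsilon a(X)$ and $Y(-1)=-\varepsilon a(\eta)$. The thresholds can be written as $a(U)$ and $a(V)$. The interval misses $\tau$ if and only if $|\tau|=a(X)+a(\eta)$ exceeds $a(U)+a(V)$. This happens on the following two disjoint events.

The first is $\min(X,1-X)<\min(U,V,x)-1/L$. Here one of $a(X),a(\eta)$ equals some $w\ge16$ and the other is less than $2$, while $a(U),a(V)\le w/4$. So $|\tau|\ge w-2>a(U)+a(V)$.

The second is that $\min(U,V)>x$ and $x<X<\min\{\max(U,V),1-x\}-1/L$. Here $\eta=X$ and $2\cdot4^{\lceil LX\rceil}<4^{\lceil LU\rceil}+4^{\lceil LV\rceil}$, which means $2a(X)>a(U)+a(V)$.

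Adding the two probabilities gives the bound. For $x=1/2$ only the first event is needed. On it, $|\tau|\ge w-2$ remains true if the two outcomes receive independent signs. ∎

*Proof of Theorem 1.* Let $A=S(X,Y(1),1)$ and $B=S(X,Y(-1),-1)$ be the scores of the two potential outcomes of the new patient. By (2),

$$
\hat l(X,1)-\hat u(X,-1)-\hat s(X)(A+B)\le\tau\le\hat u(X,1)-\hat l(X,-1)+\hat s(X)(A+B).
$$

Thus $\tau\notin\Gamma(X)$ implies $A+B>\hat q_1+\hat q_{-1}$.

Let $a(u)$ and $b(u)$ be the $(1-u)$-quantiles of $A$ and $B$. By Sklar's theorem, $(A,B)$ has the law of $(a(\xi),b(\eta))$ for a pair $(\xi,\eta)$ with uniform marginals. The calibration scores are independent copies of $A$ in one group and of $B$ in the other. So $(\hat q_1,\hat q_{-1})$ has the law of $(a(U),b(V))$ and is independent of $(A,B)$. This holds also in the presence of ties. Therefore

$$
\mathbb P(A+B>\hat q_1+\hat q_{-1})=\mathbb EU+\mathbb EV-\mathbb E\,\delta(U,V).
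$$

Write $\varphi_t(u)=\int_0^\infty\mathbf 1_{\{\varphi_t(u)>z\}}\,dz$. Each level set is an interval, because $\varphi_t$ is unimodal. Moving all these intervals so that they start at $0$ turns $\varphi_t$ into its decreasing rearrangement $\varphi_t^*$, whose distribution function is $Q_t$. Apply Lemma 2 to each product of two level sets and integrate over the two levels. This gives

$$
\mathbb E\,\delta(U,V)\ge\iint\min(u,v)\varphi_1^*(u)\varphi_{-1}^*(v)\,dv\,du=\int_0^1(1-Q_1(x))(1-Q_{-1}(x))\,dx,
$$

which proves (3).

If $k_1=k_{-1}=1$, both densities are non-increasing and $1-Q_t(x)=(1-x)^{n_t}$. The right-hand side of (3) then equals $\mathbb E\max(U,V)$, which is the expression in (4). Lemma 3 with $x=0$ and $L\to\infty$ gives $\omega\ge\mathbb E\max(U,V)$. Since nothing about the law of $(A,B)$ was used, this also proves (1) and its sharpness. ∎

### A.2 Proofs of Theorem 2 and inequality (5)

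If both densities are bounded by $C$, then $C\ge1$ and $Q_t(x)\le Cx$. So (3) implies

$$
\omega\le\mathbb EU+\mathbb EV-\frac1{3C}. \tag{11}
$$

We have $\varphi_t(u)=n_t\binom{n_t-1}{k_t-1}u^{k_t-1}(1-u)^{n_t-k_t}\le n_t$. For $1<k_t<n_t$, evaluate this at the mode $(k_t-1)/(n_t-1)$. The ratio $j!/\big(\sqrt{2\pi j}\,(j/e)^j\big)$ decreases to $1$, and hence

$$
\|\varphi_t\|_\infty^2\le\frac{n_t^2(n_t-1)}{2\pi(k_t-1)(n_t-k_t)}. \tag{12}
$$

Together with (11), this proves (5). For the lower bounds we will use

$$
2\min(U,V,\tfrac12)\ge U+V-|U-V|-2(U-\tfrac12)_+ . \tag{13}
$$

*Proof of Theorem 2.* Now $U$ and $V$ have mean $\mu=k/(n+1)\le1/2$ and variance $\sigma^2$. A log-concave density on the real line with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Our beta densities are log-concave, so (11) gives $\kappa\ge1/3$. Lemma 3 with $x=1/2$ and (13) give

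$$
\kappa\sigma\le\mathbb E|U-V|+2\,\mathbb E(U-\mu)_+\le(\sqrt2+1)\sigma .
$$

Let $k\to\infty$ with $k\le n/3$. Then $(U-\mu)/\sigma$ is asymptotically standard normal. Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function. Differentiation verifies that

$$
\int_z^\infty\bar\Phi=\phi(z)-z\bar\Phi(z),\qquad \int_z^\infty\bar\Phi^2=2\phi(z)\bar\Phi(z)-z\bar\Phi(z)^2-\frac{\bar\Phi(\sqrt2z)}{\sqrt\pi}.
$$

The distribution functions converge uniformly, so $1-Q_t(\sigma w)\to2\bar\Phi(w/2)$ for $w>0$. By (3) and Fatou's lemma,

$$
\liminf\kappa\ge8\int_0^\infty\bar\Phi^2=\frac{4(\sqrt2-1)}{\sqrt\pi}.
$$

For the other direction, fix $z\in\mathbb R$ and use Lemma 3 with $x=\mu+z\sigma$, which eventually lies in $[0,1/2]$. The standardized variables are uniformly integrable, and $(1-x-\mu)/\sigma\to\infty$. With independent standard normal variables $W_1,W_2$, we obtain

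$$
\begin{aligned}
\limsup\kappa&\le-2\,\mathbb E\min(W_1,W_2,z)-\mathbb E\big[(\max(W_1,W_2)-z)\mathbf 1_{\{\min(W_1,W_2)>z\}}\big]\\
&=\frac2{\sqrt\pi}-2\bar\Phi(z)\int_z^\infty\bar\Phi+3\int_z^\infty\bar\Phi^2 .
\end{aligned}
$$

At $z=-1/2$ the three terms are, to four decimals, $1.1284$, $-0.9650$ and $0.8910$. Their sum is below $1.055$. ∎

### A.3 Proof of Theorem 3

Put $\gamma=1-\sqrt{1-\alpha}$. Then $\gamma<0.052$, $2\gamma=\alpha+\gamma^2$ and $k_t=\lfloor\gamma(n_t+1)\rfloor$.

(a) If some $k_t$ is zero, there is nothing to prove. Otherwise $\mathbb EU+\mathbb EV\le\alpha+\gamma^2$, and by (11) it suffices to show that $3\gamma^2\|\varphi_t\|_\infty\le1$ for both $t$.

Put $w=\gamma n_t$. If $w\le6$, then $3\gamma^2\|\varphi_t\|_\infty\le3\gamma^2n_t\le18\gamma<1$. If $w>6$, we have

$$
k_t-1\ge w-2,\qquad \frac{n_t-k_t}{n_t-1}\ge1-\gamma,\qquad \frac{w^2}{w-2}\le w+3 .
$$

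Moreover $\gamma^2w\le4\gamma^3/\alpha^3=4/(2-\gamma)^3<0.55$. By (12),

$$
9\gamma^4\|\varphi_t\|_\infty^2\le\frac{9\gamma^2(w+3)}{2\pi(1-\gamma)}\le\frac{9\cdot0.56}{2\pi\cdot0.948}<1 .
$$

(b) Take the distribution of Lemma 3 with $x=1/2$, conditionally independent errors and $3/L\le0.05\gamma^2$. Let $n=\min(n_1,n_{-1})$, so that $n\ge20/\alpha^3\ge2.5/\gamma^3$. The means of $U$ and $V$ lie in $[\gamma-1/n,\gamma]$, and their variances are at most $\gamma/n$. Hence

$$
\mathbb E|U-V|\le|\mathbb EU-\mathbb EV|+\sqrt{2\gamma/n}.
$$

Also $(U-\tfrac12)_+\le(U-\mathbb EU)^2$, because $\mathbb EU\le1/4$. Now (13) yields

$$
2\,\mathbb E\min(U,V,\tfrac12)\ge2\gamma-\frac{2+2\gamma}n-\sqrt{\frac{2\gamma}n}\ge2\gamma-0.94\gamma^2 .
$$

The miscoverage is therefore at least $2\gamma-0.99\gamma^2=\alpha+0.01\gamma^2$. ∎

## References

Bellec, P. C. and Fritz, T. (2024). On maximizing the probability of a linear inequality between iid random variables. arXiv:2412.15179.

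Bodik, J., Huang, Y., and Yu, B. (2025). Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

Kivaranovic, D., Ristl, R., Posch, M., and Leeb, H. (2020). Conformal prediction intervals for the individual treatment effect. arXiv:2006.01474.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B*, 83:911–938.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26:803–806.

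Romano, Y., Patterson, E., and Candès, E. J. (2019). Conformalized quantile regression. *Advances in Neural Information Processing Systems*, 32.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Tao, C., Zhou, Z., and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proceedings of the Asian Conference on Machine Learning*, PMLR 25:475–490.

Zhang, Z. and Richardson, T. S. (2025). Individual treatment effect: Prediction intervals and sharp bounds. arXiv:2506.07469.
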